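# Reward-Weighted Regression with Gaussian Policies: A Sharp Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward-weighted regression (RWR) improves a policy by refitting it to its own actions, each weighted by the reward it earned. It is known to reach a global optimum when the policy class is unrestricted. We determine when this remains true for Gaussian policies with a learned covariance matrix and log-concave rewards. Let $\omega$ be a modulus of continuity for the gradient of the log-reward. In every action dimension $d\ge2$, RWR reaches the optimum on all such rewards if and only if $\int_0^1dh/\omega(h)=\infty$. The positive half covers linear-Gaussian policies with state features and any initialization. The negative half needs only one state and a strongly log-concave reward. We also find the worst-case rates when the gradient is Lipschitz. With one state, the gap after $n$ iterations is of order $1/\log n$, and it is $n^{-\Theta(1/\kappa)}$ when the condition number is $\kappa$. Gaussian RWR can therefore need exponentially many iterations in $\kappa$, even in the plane and with exact expectations.

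## 1. Introduction

Many policy search methods never differentiate the reward. They sample actions, weight them by their rewards, and fit the next policy by maximum likelihood. This is reward-weighted regression (Dayan and Hinton 1997, Peters and Schaal 2007), an instance of the EM algorithm. For Gaussian policies each step is a weighted least-squares problem. There is no step size to tune, and the expected reward never decreases.

Monotone improvement does not say where the iteration ends. Štrupl et al. (2022) identify the question of whether, and under which conditions, RWR converges to an optimal policy as open. They answer it when no function approximation is used. In that case the reweighted distribution is itself the next policy. A Gaussian policy keeps only two moments of this distribution, and their result no longer applies.

The difficulty is that the covariance of a Gaussian policy also acts as the step size of its mean. It must shrink for the policy to become optimal, but if it shrinks too quickly the mean stops short. This is usually called premature convergence. To separate it from the existence of local optima, we study rewards that are log-concave in the action. We show that the smoothness of the reward then decides whether premature convergence can occur. The dividing line is Osgood's integral condition, familiar from the uniqueness theory of differential equations (Osgood 1898).

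## 2. Contributions

We analyze unmodified RWR with full-covariance Gaussian policies, immediate rewards and exact expectations.

- **Global convergence:** If the gradient of the log-reward has an Osgood modulus, RWR reaches the optimal expected reward from every initial policy. This holds in every dimension, for linear-Gaussian policies that can represent the optimal action (Theorem 1).
- **Necessity of the condition:** For every other modulus and every $d\ge2$, there is a strongly log-concave reward with that modulus on which RWR never earns more than an arbitrarily small fraction of the optimum. In the plane this happens for an open set of initial policies (Theorem 3).
- **Worst-case rates:** With one state and a Lipschitz gradient, we prove a gap of $O(1/\log n)$, and of $O(n^{-1/\kappa})$ at condition number $\kappa$ (Theorem 2). We construct rewards with gap at least $\frac15(1+n)^{-7/\kappa}$. The first bound and the exponent of the second are therefore tight up to absolute constants (Theorem 4).

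## 3. Other related literature

The guarantee of Štrupl et al. (2022), and the analysis of success conditioning by Brun and Sun (2026), concern the exact reweighted policy. They allow multi-step decision processes, which we do not, but they involve no projection onto a parametric family. Deisenroth et al. (2013) survey the Gaussian versions used in robotics. General EM theory (Wu 1983) does not decide our question, because the iterates approach the boundary of the parameter space, where the covariance is singular.

The closest analysis is that of Carrillo et al. (2022). With one state, Gaussian RWR is the mean-field form of their consensus-based sampler in optimization mode with no memory. They treat quadratic objectives in all dimensions. Under two-sided Hessian bounds, they show that the covariance collapses and, in dimension one, that the mean reaches the minimizer. We use the same two classical covariance inequalities. Andrieu et al. (2024) also alternate reweighting and Gaussian projection, with convergence guarantees for a prescribed variance schedule. Evolution strategies use rank-based weights, which give different dynamics; Kimura and Akimoto (2026) analyze full covariance adaptation of that kind on quadratics.

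Our lower bounds prescribe a trajectory and then build a function around it. This strategy is known from counterexamples for quasi-Newton methods (Dai 2002, Mascarenhas 2004), and spirals appear among the convex counterexamples of Bolte and Pauwels (2022). It is also classical that steps of size $1/(Ln)$ can give a rate as slow as $n^{-\Theta(1/\kappa)}$ (Nemirovski et al. 2009). That observation does not yield our result, since RWR learns a full matrix of step sizes and is exact on quadratic log-rewards.

## 4. Model

A state $s\sim\nu$ has features $\phi(s)$ with $|\phi(s)|\le1$. An action $x\in\mathbb R^d$ earns the reward $r(s,x)=e^{-f_s(x)}\in(0,1]$. A policy draws $x\sim\mathcal N(W\phi(s),C)$ with $C\succ0$. Its expected reward is $J(W,C)$, and the best possible value is $J^*=\mathbb E\max_x r(s,x)$.

Let $\pi_n$ be the policy with parameters $(W_n,C_n)$ and let $J_n=J(W_n,C_n)$. RWR forms the distribution
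$$q_n(ds,dx)=\frac{r(s,x)}{J_n}\,\pi_n(dx\mid s)\,\nu(ds)$$
and maximizes $\mathbb E_{q_n}\log\pi(x\mid s)$ over Gaussian policies. This gives
$$W_{n+1}=\arg\min_W\mathbb E_{q_n}|x-W\phi|^2,\qquad C_{n+1}=\mathbb E_{q_n}(x-W_{n+1}\phi)(x-W_{n+1}\phi)^\top. \tag{1}$$
We make three assumptions throughout.

**Assumption 1 (Log-concavity).** Each $f_s$ is convex, continuously differentiable, and tends to infinity as $|x|\to\infty$.

**Assumption 2 (Realizability).** There is $W^*$ such that $W^*\phi(s)$ minimizes $f_s$ for every $s$.

**Assumption 3 (Nondegenerate features).** $\mathbb P(u\cdot\phi(s)=0)=0$ for every $u\neq0$.

The *single-state case* is $\phi\equiv1$ with one function $f$. We then write $m_n$ for $W_n$ and $x^*$ for $W^*$. Assumptions 2 and 3 are automatic, and (1) matches the mean and covariance of $q_n$. This is the form used in episodic policy search.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes only at $0$. It is *Osgood* if $\int_0^1dh/\omega(h)=\infty$. A reward is *$\omega$-smooth* if, for some $K$,
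$$|\nabla f_s(x)-\nabla f_s(x')|\le K\omega(|x-x'|)\qquad\text{for all }s\text{ and }|x-x'|\le1 .$$

The moduli $h$ and $h\log(e/h)$ are Osgood. The moduli $h\log^2(e^2/h)$ and $h^\alpha$ with $0<\alpha<1$ are not.

We use two covariance bounds for a density proportional to $e^{-V}$ with $V$ strongly convex. Let $A\succ0$.

- If $V(x)-\frac12x^\top Ax$ is convex, then $\mathrm{Cov}\preceq A^{-1}$ (Brascamp and Lieb 1976).
- If $\nabla V$ is Lipschitz and $\nabla^2V\preceq A$ almost everywhere, then $\mathrm{Cov}\succeq A^{-1}$ (the Cramér–Rao inequality).

Matrix norms are operator norms unless marked otherwise, and $K$ denotes a constant that may change between lines.

| Notation | Description |
|---|---|
| $P_n=C_n^{-1}$ | Precision of the policy |
| $\sigma_n^2$ | Smallest eigenvalue of $C_n$ |
| $F(s,x)=f_s(x)-\min f_s$ | Suboptimality of an action |
| $\Delta_n=\log(J^*/J_n)$ | Gap after $n$ iterations |

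## 5. Convergence under the Osgood condition

**Theorem 1.** *If the reward is $\omega$-smooth for an Osgood modulus $\omega$, then $J_n\to J^*$ from every initial policy.*

The proof rests on two lemmas. The first says that each iteration makes progress at a rate governed by $\sigma_n^2$.

**Lemma 1 (Progress).** *For every $n$,*
$$\Delta_n-\Delta_{n+1}\ \ge\ \frac{(\mathbb E_{q_n}F)^2}{4d+2\|W_n-W^*\|^2/\sigma_n^2}.$$

*Proof.* All expectations are under $q_n$. Put
$$\xi=C_n^{-1/2}(x-W_n\phi),\quad \bar\xi=C_n^{-1/2}(W_{n+1}-W_n)\phi,\quad \xi^*=C_n^{-1/2}(W^*-W_n)\phi,$$
and $\Sigma=C_n^{-1/2}C_{n+1}C_n^{-1/2}$. The normal equations for (1) give $\mathbb E|\xi|^2=\mathbb E|\bar\xi|^2+\operatorname{tr}\Sigma$ and $\mathbb E\,\xi\cdot\xi^*=\mathbb E\,\bar\xi\cdot\xi^*$.

We have $J_{n+1}/J_n=\mathbb E[\pi_{n+1}/\pi_n]$. Jensen's inequality and the bound $u-1-\log u\ge\frac12(1-u)_+^2$ give
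$$\Delta_n-\Delta_{n+1}\ge\tfrac12\mathbb E|\bar\xi|^2+\tfrac12(\operatorname{tr}\Sigma-d-\log\det\Sigma)\ge\tfrac12\mathbb E|\bar\xi|^2+\tfrac14\|(I-\Sigma)_+\|_{\rm F}^2. \tag{2}$$
Convexity gives $F\le\nabla f_s(x)\cdot(x-W^*\phi)$. Integrating by parts in $x$,
$$\mathbb EF\le d-\mathbb E\,\xi\cdot(\xi-\xi^*)\le\operatorname{tr}(I-\Sigma)+\mathbb E\,\bar\xi\cdot\xi^*.$$
By Cauchy–Schwarz and (2), the right side is at most $(4d+2\mathbb E|\xi^*|^2)^{1/2}(\Delta_n-\Delta_{n+1})^{1/2}$. Finally, $|\xi^*|\le\|W_n-W^*\|/\sigma_n$. ∎

The second lemma limits how fast $\sigma_n$ can fall.

**Lemma 2 (Loss of variance).** *If the reward is $\omega$-smooth, there is $K$ such that $\sigma_{n+1}\ge\sigma_ne^{-K\sigma_n\omega(\sigma_n)}$ whenever $\sigma_n\le1$.*

*Proof.* Put $h=\sigma_n$. Let $\tilde f_s$ be the convolution of $f_s$ with a smooth symmetric mollifier of radius $h$. Then $|f_s-\tilde f_s|\le Kh\omega(h)$ and $\|\nabla^2\tilde f_s\|\le K\omega(h)/h$.

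By Cramér–Rao, the distribution proportional to $e^{-\tilde f_s}\pi_n(\cdot\mid s)$ has variance at least $h^2/(1+Kh\omega(h))$ in every direction. The density of $q_n(\cdot\mid s)$ relative to it is at least $e^{-2Kh\omega(h)}$, so passing to $q_n(\cdot\mid s)$ loses at most this factor in variance. The claim follows from $C_{n+1}\succeq\mathbb E_{q_n}\mathrm{Cov}_{q_n}(x\mid s)$. ∎

*Proof of Theorem 1.* We first show that $(W_n,C_n)$ is bounded. If $\|C_n\|\to\infty$ along a subsequence, every ball of actions has vanishing probability. If $C_n$ is bounded and $\|W_n\|\to\infty$ along a subsequence, pass to a further one on which $W_n/\|W_n\|$ converges. Assumption 3 then gives $|W_n\phi(s)|\to\infty$ almost surely. In both cases $J_n\to0$ along the subsequence by dominated convergence, contradicting $J_n\ge J_0$.

Next, $\sum_n\sigma_n^2=\infty$. Otherwise $\sigma_n\to0$, and Lemma 2 gives $\sigma_{n+1}\ge\sigma_n/2$ for large $n$. By Lemma 2 and the concavity of $\omega$,
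$$\int_{\sigma_{n+1}}^{\sigma_n}\frac{dh}{\omega(h)}\le\frac{K\sigma_n^2\,\omega(\sigma_n)}{\omega(\sigma_n/2)}\le2K\sigma_n^2 .$$
The bound is trivial when $\sigma_{n+1}\ge\sigma_n$. Summing over $n$ contradicts the Osgood condition.

Lemma 1 now gives a subsequence along which $\mathbb E_{q_n}F\to0$. We may assume that the parameters converge along it, possibly to a singular covariance. Both $r$ and $rF$ are bounded and continuous in $x$. The limiting policy therefore has $\mathbb E[rF]=0$, so $F=0$ almost surely and its expected reward is $J^*$. Since $J_n$ is nondecreasing, $J_n\to J^*$. ∎

### 5.1. Convergence rates

**Theorem 2.** *Consider the single-state case with $\nabla f$ $L$-Lipschitz.*

1. *Let $R>0$ bound $\sup_n|m_n-x^*|$ and put $n_0=\|P_0\|/L+2d/(LR^2)$. For $n\ge1$,*
$$\Delta_n\le\frac{2(1+L\|C_0\|)^2\,LR^2}{\log(1+n/n_0)} .$$
2. *If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu>1$, then $\Delta_n=O(n^{-1/\kappa})$.*

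The proof is in Appendix A.

### 5.2. Comparison with unrestricted RWR

Without the Gaussian projection, the single-state iterates are proportional to $r^n\pi_0$. Their gaps are nonincreasing, and the first $n$ of them sum to $-\log\mathbb E_{\pi_0}e^{-nF}$. Since $F\le\frac L2|x-x^*|^2$, the gap after $n$ steps is at most
$$\frac{|P_0^{1/2}(m_0-x^*)|^2+d\log(1+nL\|C_0\|)}{2n}. \tag{3}$$
Theorem 2 is much weaker than (3). The next section shows that the loss is real.

## 6. Tightness of the bounds

**Theorem 3.** *Let $\omega$ be a modulus that is not Osgood, let $d\ge2$ and let $\alpha>0$. For every initial policy $\mathcal N(m_0,C_0)$ there is a single-state, $\omega$-smooth, strongly log-concave reward with $J_n\le\alpha J^*$ for all $n$. If $d=2$, the same reward has this property for all initial policies in a neighborhood of the given one.*

**Theorem 4.** *There is an absolute constant $K$ such that the following holds for every $\kappa\ge K$. There is a strongly convex $f$ on $\mathbb R^2$ whose gradient is $L$-Lipschitz, with $L\le\kappa$ and condition number at most $\kappa$. There is a nonempty open set of initial policies, all with $L\|C_0\|\le1$ and $\|P_0\|\le\kappa^K$, from which $|m_n-x^*|\le2$ and*
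$$\Delta_n\ge\tfrac15(1+n)^{-7/\kappa}\qquad\text{for all }n .$$

On this reward, reaching $\Delta_n\le1/10$ takes at least $2^{\kappa/7}-1$ iterations. By (3), unrestricted RWR needs only polynomially many in $\kappa$ from the same start.

For a given large $n$, take $\kappa=\log(1+n)$. Then $\Delta_n\ge e^{-7}/5$, while the bound in Theorem 2(1) with $R=2$ is at most an absolute constant. That bound is therefore tight.

Both theorems come from one construction. We cut a narrow spiral groove into the bowl $|x|^2/2$. The policy accumulates precision across the groove, so its mean mainly slides along it. Because the groove curves, the accumulated precision refers to directions that are slightly out of date. The resulting outward drift almost cancels the pull toward the optimum. The stiffness of the groove lets us prescribe the rate $c$ at which the radius decays.

**Proposition 1.** *There are absolute constants $\delta>0$ and $\bar\tau$ with the following property. Let $\tau_*\ge\bar\tau$ and $1\le\rho_*\le e^{\delta\tau_*}$. Let $c$ be a smooth function on $[\tau_*-3,\infty)$ with*
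$$e^{-\delta\tau}\le c(\tau)\le\delta,\qquad|(\log c)^{(i)}(\tau)|\le\delta\quad(1\le i\le8). \tag{4}$$
*Put $\rho(\tau)=\rho_*\exp(-\int_{\tau_*}^\tau c)$. Then there is a $C^1$ function $f$ on $\mathbb R^2$ such that:*

*(a) $f$ is $0.99$-strongly convex, $f(x)\ge|x|^2/2$ and $f(0)=0$. For every $S\ge\tau_*$,*
$$|\nabla f(x)-\nabla f(x')|\le3.2\,|x-x'|\max_{\tau\le S}\frac1{c(\tau)}+e^{-S/6}.$$

*(b) There is a nonempty open set of initial policies, all with $\|C_0\|\le e^{-\tau_*/2}$ and $\|P_0\|\le e^{2\tau_*}$, from which*
$$|m_n|\le2\rho_*,\qquad\Delta_n\ge\tfrac15\,\rho\big(\tau_*+\log(1+n)\big)^2\qquad\text{for all }n.$$

We state the four steps of the proof here and give the details in Appendix A. A dot denotes $d/d\tau$.

### 6.1. A slow trajectory

When the policy is concentrated, RWR is close to the flow
$$\frac{dm}{dt}=-P^{-1}\nabla f(m),\qquad\frac{dP}{dt}=\nabla^2f(m). \tag{5}$$

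**Lemma 3 (The spiral).** *There are a smooth plane curve $\gamma$ with $|\gamma|=\rho$ and unit normal $N$, matrices $\Pi(\tau)\succ0$, and a function $0<a\le3.1/c$, such that*
$$\Pi\dot\gamma=-\gamma,\qquad\Pi+\dot\Pi=I+aNN^\top .$$

**Lemma 4 (The reward).** *There is an $f$ satisfying Proposition 1(a) such that*
$$f(x)=\tfrac12|x|^2+\tfrac12a(\tau)\eta^2\quad\text{at }x=\gamma(\tau)+\eta N(\tau),\quad\text{for }\tau\ge\tau_*-1,\ |\eta|\le e^{-\tau/5}. \tag{6}$$

On the curve, $\nabla f=\gamma$ and $\nabla^2f=I+aNN^\top$. Hence
$$m(t)=\gamma(\log t),\qquad P(t)=t\,\Pi(\log t)$$
solves (5) exactly. We call it the *reference solution*.

### 6.2. Stability of the trajectory

Let $T$ be the unit tangent of $\gamma$ and put $\varepsilon=\sqrt{c/3}$. For a policy near the curve, write $m=\gamma(\tau)+\eta N(\tau)$. In the frame $(N(\tau),T(\tau))$, write
$$P=p\begin{pmatrix}1&-\theta\\-\theta&\beta+\theta^2\end{pmatrix},\qquad y=\Big(\frac{\eta}{\varepsilon^2\rho},\ \frac\theta\varepsilon,\ \frac\beta{2\varepsilon^2}\Big).$$
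Let $y_{\rm ref}(\tau)$ and $p_{\rm ref}(\tau)$ be the values on the reference solution. We measure the deviation from it by
$$z=y-y_{\rm ref}(\tau),\qquad\zeta=\log\big(p/p_{\rm ref}(\tau)\big).$$
The triple $(\tau,z,\zeta)$ is a local coordinate system on Gaussian policies. Let $\mathcal D=\varepsilon^2p\,\frac d{dt}$ be the rescaled derivative along (5).

**Lemma 5 (Stability).** *If $\tau\ge\tau_*-1$ and $|z|\le e^{-\tau/4}$, then, with $K$ absolute,*
$$z\cdot\mathcal Dz\le-\tfrac23|z|^2,\qquad|\mathcal Dz|+|\mathcal D\zeta|\le K|z|,\qquad|\mathcal D\tau-1|\le\tfrac1{20}.$$

This contraction absorbs the difference between (5) and the true iteration.

**Lemma 6 (Tracking).** *Suppose $\tau_0\in(\tau_*-\frac12,\tau_*)$, $|z_0|<e^{-\tau_0/4}$ and $|\zeta_0|<\frac1{100}$. Then the RWR iterates satisfy $|z_n|\le e^{-\tau_n/4}$ and $\tau_n\le\tau_*+\log(1+n)$ for all $n$, and $\tau_n$ increases to infinity.*

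## 7. Conclusion

For log-concave rewards and $d\ge2$, a modulus guarantees global convergence of Gaussian RWR exactly when it is Osgood. Even when convergence is guaranteed, the Gaussian projection can turn a polynomial number of iterations into an exponential one. These effects arise without sampling noise or local optima. Our lower bounds use a full covariance matrix and do not address isotropic policies or $d=1$. The upper bounds leave finite samples and multi-step problems open.

## Appendix A. Proofs

### Proof of Theorem 2

The covariance bounds of Section 4 give $P_n+\mu I\preceq P_{n+1}\preceq P_n+LI$, with $\mu=0$ in part 1.

*Part 1.* We have $\Delta_n=\mathbb E_{q_n}F+\mathrm{KL}(q_n\|\pi_n)$. The Gaussian logarithmic Sobolev inequality (Gross 1975) gives $\mathrm{KL}(q_n\|\pi_n)\le\frac12\|C_n\|\,\mathbb E_{q_n}|\nabla f|^2$. Since $|\nabla f|^2\le2LF$, we obtain $\Delta_n\le\Gamma\,\mathbb E_{q_n}F$ with $\Gamma=1+L\|C_0\|$.

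Lemma 1 and $\sigma_n^{-2}\le\|P_0\|+Ln$ now give
$$\frac1{\Delta_{n+1}}-\frac1{\Delta_n}\ge\frac{\Delta_n-\Delta_{n+1}}{\Delta_n^2}\ge\frac1{2\Gamma^2LR^2(n+n_0)}.$$
Sum, and use $\sum_{i<n}(i+n_0)^{-1}\ge\log(1+n/n_0)$.

*Part 2.* Let $n\ge1$, so that $C_n\preceq I/(\mu n)$. For any $m$, let $q$ be the reweighted version of $\mathcal N(m,C_n)$. By Brascamp–Lieb,
$$\nabla_m^2\log J(m,C_n)=P_n(\mathrm{Cov}_q-C_n)P_n\preceq-\mu(I+\mu C_n)^{-1}\preceq-\frac{\mu n}{n+1}I .$$
Jensen's inequality gives $\log J(x^*,C_n)\ge\log J^*-\frac L2\operatorname{tr}C_n$. The gradient $g=\nabla_m\log J(m_n,C_n)=P_n(m_{n+1}-m_n)$ therefore satisfies
$$|g|^2\ge\frac{2\mu n}{n+1}\Big(\Delta_n-\frac{\kappa d}{2n}\Big).$$
By (2), $\Delta_n-\Delta_{n+1}\ge|g|^2/(2\|P_0\|+2Ln)$. Hence
$$\Delta_{n+1}\le\Big(1-\frac1{\kappa n}+O(n^{-2})\Big)\Delta_n+O(n^{-2}).$$
Multiplying by $(n+1)^{1/\kappa}$ leaves summable errors because $\kappa>1$. Thus $n^{1/\kappa}\Delta_n$ is bounded. ∎

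### Conventions for Lemmas 3–6

Let $\ell_i=(\log c)^{(i)}$ and $\varpi=(\varepsilon,\ell_1,\dots,\ell_8)$. By (4), $|\varpi|=O(\sqrt\delta)$.

The symbol $\mathfrak o$ denotes a smooth function of $\varpi$ that is defined near $0$, vanishes at $0$, and does not depend on the choice of $c$. In Lemma 5 it may also depend smoothly on $y$. We write $X\simeq Y$ for $X=Y(1+\mathfrak o)$. We have
$$\dot\varepsilon=\tfrac12\varepsilon\ell_1,\qquad\dot\rho=-3\varepsilon^2\rho,\qquad\dot\ell_i=\ell_{i+1}.$$
Hence, if $X\simeq\text{const}\cdot\varepsilon^i\rho^j$, each derivative of $X$ has the form $\mathfrak oX$. No expression below needs $\ell_i$ with $i>8$.

The symbol $O^*(X)$ denotes a quantity bounded by $Ke^{K\delta\tau}X$, with $K$ absolute and independent of $\delta$. Thus $\varepsilon$, $\rho$ and their reciprocals are $O^*(1)$.

Only finitely many such expressions occur. We first fix $\delta$ so that the $\mathfrak o$ terms and their $y$-derivatives are small enough and every exponent $K\delta$ is at most $1/100$. We then take $\bar\tau$ large.

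### Proof of Lemma 3

Put $E=c\rho^2=-\frac{d}{d\tau}(\rho^2/2)$, and define $v>0$ by
$$3v^2=E-\dot E,\qquad\text{that is,}\qquad v=\varepsilon\rho\sqrt{1+6\varepsilon^2-\ell_1}. \tag{7}$$
Since $v>|\dot\rho|$, there is a curve $\gamma$ with $|\gamma|=\rho$ and speed $v$: let its polar angle have derivative $\sqrt{v^2-\dot\rho^2}/\rho$.

Write $\dot\gamma=vT$ and $\gamma=\lambda N-kT$, orienting $N$ so that $\lambda>0$. Then $k=E/v$ and $\lambda=\sqrt{\rho^2-k^2}$. Define $\Omega$ by $\dot N=\Omega T$, so that $\dot T=-\Omega N$. Differentiating $k=-\gamma\cdot T$ gives
$$\Omega\lambda=v+\dot k. \tag{8}$$

In the frame $(N,T)$, set
$$\Pi=\begin{pmatrix}A&-D\\-D&B\end{pmatrix},\qquad D=\frac\lambda v,\qquad B=\frac kv,\qquad A=B+\frac{D+\dot D}\Omega,$$
and set $a=A+\dot A+2\Omega D-1$. Then $\Pi\dot\gamma=-\lambda N+kT=-\gamma$.

Allowing for the rotation of the frame, the $NN$, $NT$ and $TT$ entries of $\Pi+\dot\Pi$ are
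$$A+\dot A+2\Omega D,\qquad-D-\dot D+\Omega(A-B),\qquad B+\dot B-2\Omega D .$$
The first two equal $1+a$ and $0$ by definition. By (8) and (7), the third equals
$$\frac{kv-\dot kv-k\dot v}{v^2}-2=\frac{E-\dot E}{v^2}-2=1 .$$

The definitions give, in order,
$$v\simeq\varepsilon\rho,\quad k\simeq3\varepsilon\rho,\quad\lambda\simeq\rho,\quad\Omega\simeq\varepsilon,\quad D\simeq\varepsilon^{-1},\quad B\simeq3,\quad A\simeq\varepsilon^{-2},\quad a\simeq\varepsilon^{-2}. \tag{9}$$
Hence $\det\Pi\simeq2\varepsilon^{-2}$, so $\Pi\succ0$, and $0<a\le3.1/c$. For later use, $p_{\rm ref}=e^\tau A$ and $y_{\rm ref}=(0,1,1)+\mathfrak o$. ∎

### Proof of Lemma 4

*Coordinates.* Put $w=e^{-\tau/5}$. We claim that $(\tau,\eta)\mapsto\gamma(\tau)+\eta N(\tau)$ is injective on $\{\tau>\tau_*-3,\ |\eta|<3\sqrt w\}$. Suppose a point $x$ has parameters $\tau<\tau'$.

If $\tau'\ge\tau+1$, then $\rho(\tau)-\rho(\tau')\ge\frac12c(\tau)\rho(\tau)\ge\frac12e^{-2\delta\tau}$. This is impossible, because $|\gamma(\tau)-\gamma(\tau')|\le6e^{-\tau/10}$.

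If $\tau'<\tau+1$, consider the function $(x-\gamma)\cdot T$, which vanishes at both parameters. Its derivative is $-v-\Omega(x-\gamma)\cdot N$. This is negative on $[\tau,\tau']$, because $\Omega/v\simeq1/\rho$ and $|x-\gamma|\le\rho/2$ there. This proves the claim.

The Jacobian of the map has absolute value $j=v+\Omega\eta\ge v/2$. So $\tau$ and $\eta$ are smooth functions on the image, which we call the tube. We have $\nabla\eta=N$ and $\nabla\tau=T/j$, and all their derivatives of orders one to three are $O^*(1)$. The origin is outside the tube.

*Definition.* Fix a smooth even $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi''=b$ with $\psi(0)=\psi'(0)=0$. Let $\chi(\tau)$ be a translate of a fixed smooth step, equal to $0$ for $\tau\le\tau_*-2$ and to $1$ for $\tau\ge\tau_*-1$. Put $f=\frac12|x|^2+G$, where $G=0$ outside the tube and
$$G=\chi(\tau)\,a(\tau)\,w^2\psi(\eta/w)\,b(\eta/\sqrt w)$$
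inside it. Then $G\ge0$, $G(0)=0$, and (6) holds.

*Estimates.* We have $|\psi(u)|\le2|u|$, $|\psi'(u)|\le2$ and $|u\psi''(u)|\le2$. Hence $w^2\psi(\eta/w)$ and its partial derivatives in $(\tau,\eta)$ up to order two are $O(w)$. The one exception is the second $\eta$-derivative, which is $b(\eta/w)$.

Each $\eta$-derivative of the outer cutoff costs a factor $w^{-1/2}$, and $w^2\psi(\eta/w)=O(w^{3/2})$ in the tube. The chain rule gives
$$|G|+|\nabla G|=O^*(w),\qquad\nabla^2G=\chi\,a\,b(\eta/w)\,b(\eta/\sqrt w)\,NN^\top+O^*(\sqrt w). \tag{10}$$
The last error has norm at most $1/100$.

*The end of the spiral.* Let $G_S$ be $G$ times a smooth step in $\tau$ that equals $1$ for $\tau\le S-1$ and $0$ for $\tau\ge S$. This function is smooth on $\mathbb R^2$ and obeys (10), with $\chi$ multiplied by the step. Therefore
$$0.99\,I\preceq\nabla^2\big(\tfrac12|x|^2+G_S\big)\preceq3.2\max_{\tau\le S}c(\tau)^{-1}\,I .$$
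By (10), $G_S\to G$ uniformly together with first derivatives, and $\sup|\nabla G-\nabla G_S|\le\frac12e^{-S/6}$. Proposition 1(a) follows. ∎

### Proof of Lemma 5

Here $|\eta|=O^*(e^{-\tau/4})<w$, so (6) applies. Let $g$ and $H$ be the gradient and Hessian of $f$ at $m$, written in the frame $(N,T)$. With $j=v+\Omega\eta$,
$$g_N=\lambda+(1+a)\eta,\qquad g_T=-k+\frac{\dot a\eta^2}{2j},$$
$$H_{NN}=1+a,\qquad H_{NT}=\partial_\eta\frac{\dot a\eta^2}{2j},\qquad H_{TT}=1+\frac{\Omega a\eta}j+\frac1j\,\partial_\tau\frac{\dot a\eta^2}{2j}.$$
Substituting $\eta=\varepsilon^2\rho y_1$ and (9) gives $j\simeq\varepsilon\rho$ and
$$\begin{gathered}g_N=\rho(1+y_1+\mathfrak o),\qquad g_T=\varepsilon\rho(-3+\mathfrak o),\\ H_{NN}=\varepsilon^{-2}(1+\mathfrak o),\qquad H_{NT}=\varepsilon^{-1}\mathfrak o,\qquad H_{TT}=1+y_1+\mathfrak o .\end{gathered} \tag{11}$$

Put $u=-(g_T+\theta g_N)/\beta$ and $\varrho=\Omega u/j$. The velocity $-P^{-1}g$ has tangential component $u/p$ and normal component $(\theta u-g_N)/p$. The frame turns at rate $\varrho/p$. Along (5) we therefore have
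$$\frac{dp}{dt}=H_{NN}-2\varrho\theta,\qquad\frac{d(-p\theta)}{dt}=H_{NT}+\varrho(\beta+\theta^2-1),$$
and, since $\det P=p^2\beta$,
$$\frac{d(p^2\beta)}{dt}=p\big[(\beta+\theta^2)H_{NN}+2\theta H_{NT}+H_{TT}\big].$$
This yields the exact equations
$$\begin{aligned}
\mathcal D\tau&=\varepsilon^2u/j,\qquad\mathcal D\eta=\varepsilon^2(\theta u-g_N),\qquad\mathcal D\log p=\varepsilon^2(H_{NN}-2\varrho\theta),\\
\mathcal D\theta&=\varepsilon^2\big[-H_{NT}-\theta H_{NN}+\varrho(1-\beta+\theta^2)\big],\\
\mathcal D\beta&=\varepsilon^2\big[H_{TT}+2\theta H_{NT}+(\theta^2-\beta)H_{NN}+4\varrho\theta\beta\big].
\end{aligned}$$

Let $U=(3-y_2(1+y_1))/(2y_3)$. By (11), $u=\rho(U+\mathfrak o)/\varepsilon$ and $\varrho=(U+\mathfrak o)/\varepsilon$. Differentiating the scale factors in the definition of $y$ contributes only $\mathfrak o$ terms. Thus $\mathcal D\tau=U+\mathfrak o$, $\mathcal D\log p=1+\mathfrak o$, and
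$$\mathcal Dy=\Big(y_2U-1-y_1,\quad U-y_2,\quad\tfrac12(1+y_1+y_2^2)-y_3\Big)+\mathfrak o .$$

At $y=(0,1,1)$ we have $U=1$, and the displayed field vanishes. Its Jacobian there is
$$M=\begin{pmatrix}-3/2&1/2&-1\\-1/2&-3/2&-1\\1/2&1&-1\end{pmatrix},$$
which satisfies
$$z^\top Mz=-\tfrac32z_1^2-\tfrac32z_2^2-z_3^2-\tfrac12z_1z_3\le-\tfrac34|z|^2 .$$

Now
$$\mathcal Dz=\mathcal Dy-\dot y_{\rm ref}\,\mathcal D\tau,\qquad\mathcal D\zeta=\mathcal D\log p-(1+\dot A/A)\,\mathcal D\tau$$
are fixed smooth functions of $(y,\varpi)$, and they do not depend on $\zeta$. Both vanish exactly at $z=0$, because the reference solution solves (5). Since $\dot y_{\rm ref}=\mathfrak o$, the Jacobian of $\mathcal Dz$ in $z$ is $M+O(\sqrt\delta+|z|)$. Integrating along the segment from $0$ to $z$ proves the first two claims. The third follows from $\mathcal D\tau=U+\mathfrak o$. ∎

### Proof of Lemma 6

We prove by induction that $\tau_n\ge\tau_0$, $|z_n|\le e^{-\tau_n/4}$ and $|\zeta_n|\le1/50$. Assume this up to step $n$. Put $t=e^{\tau_n}$ and $h=1/(\varepsilon^2p)$, evaluated at step $n$. By (9), $0.95\le ht\le1.05$. Both $P_n/t$ and its inverse are $O^*(1)$.

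*One step.* Since $|\eta_n|=O^*(t^{-1/4})$, the ball of radius $t^{-1/5}/4$ about $m_n$ lies in the region where (6) holds. On this ball the first three derivatives of $f$ are $O^*(1)$. Lemma 7 of Appendix B applies with $\varsigma=O^*(t^{-1/2})$ and $\mathcal E=O^*(t^{-3/2})$. It gives
$$m_{n+1}-m_n=-P_n^{-1}\nabla f(m_n)+O^*(t^{-2}),\qquad P_{n+1}-P_n=\nabla^2f(m_n)+O^*(t^{-1/2}).$$

With $t$ frozen, the increment of $(m,P/t)$ is thus $O^*(1/t)$. It differs from the vector field of (5) in these variables by $O^*(t^{-3/2})$. As functions of $(m,P/t)$, the coordinates $(\tau,z,\zeta)$ have first and second derivatives $O^*(1)$ along this increment. Taylor's theorem gives
$$(\tau,z,\zeta)_{n+1}=(\tau,z,\zeta)_n+h\big[\mathcal D(\tau,z,\zeta)+O^*(t^{-1/2})\big].$$

*Closing the induction.* By Lemma 5, $0.9h\le\tau_{n+1}-\tau_n\le1.1h$ and $|z_n+h\mathcal Dz|\le(1-h/2)|z_n|$. The error $O^*(t^{-1/2})$ is at most $t^{-1/4}/10$. Hence
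$$|z_{n+1}|\le(1-0.4h)\,e^{-\tau_n/4}\le e^{-\tau_{n+1}/4}.$$
Similarly, $|\zeta_{i+1}-\zeta_i|\le K(\tau_{i+1}-\tau_i)e^{-\tau_i/4}$ for each $i\le n$. These increments sum to at most $Ke^{-\tau_0/4}\le1/100$, which completes the induction.

Finally, $\frac12\le e^{\tau_{n+1}}-e^{\tau_n}\le2$. So $\tau_n\to\infty$ and $e^{\tau_n}\le e^{\tau_*}(1+n)$. ∎

### Proof of Proposition 1

Part (a) is Lemma 4. The hypotheses of Lemma 6 define a nonempty open set of policies. On it, $e^{-\tau_0}P_0$ and its inverse are $O^*(1)$, which gives the bounds on $C_0$ and $P_0$.

Lemma 6 implies $0.9\rho(\tau_n)\le|m_n|\le1.1\rho(\tau_n)\le2\rho_*$. We have $J^*=1$, $f\ge|x|^2/2$ and $C_n\preceq C_0\preceq I$. Therefore
$$J_n\le\exp\big(-\tfrac12m_n^\top(I+C_n)^{-1}m_n\big)\le e^{-|m_n|^2/4}\le e^{-\rho(\tau_n)^2/5}.$$
Part (b) follows because $\rho$ is decreasing and $\tau_n\le\tau_*+\log(1+n)$. ∎

### Proof of Theorem 3

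*Choice of $c$.* For $\tau\ge0$, let $c_0(\tau)=h/\omega(h)$ with $h=e^{-\tau/6}$. By concavity of $\omega$, this function is nonincreasing. Moreover,
$$\int_0^\infty c_0(\tau)\,d\tau=6\int_0^1\frac{dh}{\omega(h)}<\infty .$$
For a small $\delta'\in(0,\delta)$, set
$$c(\tau)=\int_0^\infty c_0(u)\operatorname{sech}\big(\delta'(\tau-u)\big)\,du .$$
Then $c$ is integrable and tends to $0$. It satisfies $c(\tau)\ge c(0)e^{-\delta'\tau}$, and $c(\tau)\ge c_0(\tau)/2$ for $\tau\ge1$.

Every derivative of $\operatorname{sech}$ is bounded by a multiple of $\operatorname{sech}$. Hence (4) holds once $\delta'$ is small and $\tau_*$ is large. Choose $\rho_*\ge1$ with $e^{-\rho_*^2/20}\le\alpha$. Then enlarge $\tau_*$ until $\rho_*\le e^{\delta\tau_*}$ and $\int_{\tau_*}^\infty c\le\log2$. Proposition 1(b) gives $J_n\le\alpha J^*$ for all $n$, on an open set of initial policies.

*Smoothness.* Suppose $0<h=|x-x'|\le e^{-\tau_*/6}$. Proposition 1(a) with $S=6\log(1/h)$ gives
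$$|\nabla f(x)-\nabla f(x')|\le6.4\,\omega(h)+h\le K\omega(h).$$
Larger $h\le1$ are handled by subdividing the segment. So the reward is $\omega$-smooth.

*Other dimensions and initial policies.* For $d>2$, add $\frac12\sum_{i>2}x_i^2$ to $f$ and start from a product policy. The iteration factorizes, and the extra coordinates can only lower $J_n/J^*$.

RWR commutes with invertible affine changes of the action. These preserve $\omega$-smoothness and strong log-concavity, and they map any nondegenerate Gaussian to any other. We can therefore move a bad initial policy to the prescribed one. ∎

### Proof of Theorem 4

Apply Proposition 1 with $c\equiv3.5/\kappa$, $\rho_*=1$ and $\tau_*=3+\delta^{-1}\log\kappa$. Its hypotheses hold for all large $\kappa$. Letting $S\to\infty$ in part (a) shows that $\nabla f$ is Lipschitz with $L=3.2\kappa/3.5\le0.99\kappa$. Part (b) gives the remaining claims, since $\rho(\tau_*+\log(1+n))^2=(1+n)^{-7/\kappa}$. ∎

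## Appendix B. Auxiliary proofs

**Lemma 7 (One concentrated step).** *Let $f:\mathbb R^2\to\mathbb R$ be convex. Suppose it is $C^3$ on the ball of radius $R$ about $m$, with third derivative bounded there by $\Lambda$. Put $g=\nabla f(m)$ and $H=\nabla^2f(m)$. Suppose that*
$$P^{-1}\preceq\varsigma^2I,\qquad\varsigma|g|\le1,\qquad\varsigma^2\|H\|\le1,$$
*and that $\mathcal E=\Lambda\varsigma^3+(\varsigma/R)^8$ is below a small absolute constant. Then one RWR step from $\mathcal N(m,P^{-1})$ gives a mean $m'$ and precision $P'$ with*
$$|m'-m+(P+H)^{-1}g|\le K\varsigma\,\mathcal E,\qquad\|P'-P-H\|\le K\|P\|\,\mathcal E,$$
*where $K$ is absolute.*

*Proof.* Adding a constant to $f$ does not change the step, so assume $f(m)=0$. Let $\hat f$ be the second-order Taylor polynomial of $f$ at $m$. Put $\xi=P^{1/2}(x-m)$, which is standard normal under the policy.

Both $f$ and $\hat f$ are at least $g\cdot(x-m)\ge-|\xi|$. Applying Taylor's theorem inside the ball, and $\varsigma|\xi|\ge R$ outside it, gives
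$$|e^{-f}-e^{-\hat f}|\le e^{|\xi|}\min\{1,|f-\hat f|\}\le e^{|\xi|}\big(\Lambda\varsigma^3|\xi|^3+(\varsigma/R)^8|\xi|^8\big).$$
The unnormalized moments of $\xi$ of order at most two under the two weights therefore differ by $O(\mathcal E)$.

Under the weight $e^{-\hat f}$, the total mass is at least $e^{-1}$ by Jensen's inequality. The reweighted law of $\xi$ has mean of norm at most $1$ and covariance between $I/2$ and $I$. So the means, covariances and inverse covariances of $\xi$ under the two weights differ by $O(\mathcal E)$.

Reweighting by $e^{-\hat f}$ gives exactly $\mathcal N\big(m-(P+H)^{-1}g,\,(P+H)^{-1}\big)$. Changing back from $\xi$ to $x$ proves the lemma. ∎
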